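\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathsf{C}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Shattering Meets Density Increment: New Deterministic Bounds for Sparse Multi-party Unique-disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse unique-disjointness, $k$ parties hold subsets of $[n]$ of size at most $s$. The sets are either pairwise disjoint, or have one element in common and are otherwise disjoint. Yang and Zhang proved that two parties need $\Omega(s\log(n/s))$ bits of deterministic communication when $s\le n^{1/2-\epsilon}$.

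We prove multi-party versions of the Sauer--Shelah lemma and obtain the following bounds for deterministic blackboard protocols.
\begin{itemize}
\item For all $k$ and $s$, a protocol with $r$ messages needs $\log\binom ns-s\log r$ bits. This is optimal up to an additive $O(s)$ when $2\le r\le\min\{k,s\}$ and $n\ge rs$.
\item With no limit on messages, the complexity is $(1+o(1))\log\binom ns$ for every $k$ when $s=n^{o(1)}$. It is $(1+o(1))\,s\log(n/s^2)$ when $k\ge s$ and $s=o(\sqrt n)$, and it is $\Theta(n/k+\sqrt n)$ for every $k$ when $s=n$.
\item For every fixed $k$, the complexity is $\Theta(s\log(2n/s))$ for all $s\le n$. If the common part has exactly $t$ elements instead of one, then for fixed $k$ and $n\ge4ks$ it is $\Theta((s-t+1)\log(n/s)+\log n)$.
\end{itemize}
\end{abstract}

\section{Introduction}

Many applications of set-disjointness need a lower bound that survives the promise of a unique intersection. For randomized protocols such bounds are classical. Two parties need $\Omega(n)$ bits \cite{KS92,Raz92}, and $k$ parties need $\Omega(n/k)$ bits by work of Gronemeier and Jayram \cite{Gro09,Jay09}, following \cite{AMS99,BJKS04}.

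When the sets have at most $s$ elements, randomized and deterministic protocols behave differently. With public coins, $O(s)$ bits suffice \cite{HW07}, so a deterministic bound of order $s\log(n/s)$ cannot come from a method that also applies to randomized protocols. Without the promise, that bound follows from the rank of the disjointness matrix. With the promise, this direct argument fails: the matrix $1-|x\cap y|$ is correct on all promised inputs and has rank at most $n+1$.

For two parties, the bound $\Omega(s\log(n/s))$ was proved by Kushilevitz and Weinreb \cite{KW09} for $s\le\log n/\log\log n$, by Loff and Mukhopadhyay \cite{LM19} for $s\le n^{1/101}$, and by Yang and Zhang \cite{YZ23} for $s\le n^{1/2-\epsilon}$. Yang and Zhang asked what happens for larger $s$. These bounds do not determine the leading constant. They also say nothing about three or more parties. Additional parties can only make the problem easier, since any two of them can solve it alone.

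This paper treats the number of parties, the leading constant and the range of $s$ with one idea. We show that a short protocol has a leaf containing a complete copy of a smaller $k$-party instance, and such a leaf cannot be monochromatic.

\subsection{Our results}

Throughout, $k\ge2$ and $1\le t\le s\le n$. A tuple of sets $(x_1,\dots,x_k)$ has \emph{kernel} $S$ if $x_i\cap x_j=S$ for all $i\ne j$. Party $j$ holds a set $x_j\subseteq[n]$ with $|x_j|\le s$, and the parties must distinguish two cases:
\begin{itemize}
\item \textsf{no} instances, which have kernel $\emptyset$;
\item \textsf{yes} instances, which have a kernel of size exactly $t$.
\end{itemize}
We write $\CC_k(n,s,t)$ for the deterministic communication complexity of this problem in the blackboard model. Unique-disjointness is the case $\CC_k(n,s):=\CC_k(n,s,1)$.

We say that a rectangle $R=X_1\times\dots\times X_k$ \emph{shatters} a set $Z$ if the elements outside $Z$ can be divided among the parties so that each party can complete every subset of $Z$ to one of its inputs using only its own share (Definition~\ref{def:face}). Every subset of $Z$ is then the kernel of a tuple in $R$. Let $\Sh(R)$ be the family of sets shattered by $R$, and let $D_0$ be the set of all $(k+1)^n$ pairwise disjoint tuples of subsets of $[n]$.

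Our first result, which serves as a warm-up, concerns a single rectangle.

\begin{theorem}\label{thm:rect}
Every rectangle $R\subseteq(2^{[n]})^k$ satisfies
\[
|R\cap D_0|\le\sum_{Z\in\Sh(R)}k^{\,n-|Z|}.
\]
In particular, if $|R\cap D_0|\ge2^{-n/k}|D_0|$, then $R$ shatters a set of more than $n/(50k)$ elements.
\end{theorem}

Under the same density hypothesis, \cite[Theorem 1.1]{YZ23} finds one tuple with a kernel of size one. The inequality above is an equality when $X_1$ is closed under taking subsets and the other $X_j$ are unrestricted.

We now turn to the main results. The first is a tradeoff between communication and the number of messages, where a message is a maximal run of bits sent by one party.

\begin{theorem}\label{thm:msg}
For all $k\ge2$ and $s\le n$, a deterministic protocol for $k$-party $s$-sparse unique-disjointness with at most $r$ messages has cost at least
\[
\log\sum_{i=0}^s\binom ni r^{-i}\ \ge\ \log\binom ns-s\log r\ \ge\ s\log\frac n{rs}.
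\]
If $2\le r\le\min\{k,s\}$ and $n\ge rs$, there is such a protocol of cost $s\log\frac n{rs}+O(s)$.
\end{theorem}

The constant in $O(s)$ is absolute. One consequence is that for every $s=o(n)$, sending a whole set is optimal up to a factor $1+o(1)$ among protocols with $(n/s)^{o(1)}$ messages. A protocol never has more messages than bits, so Theorem~\ref{thm:msg} and its proof also apply to unrestricted protocols.

\begin{corollary}\label{cor:sharp}
The following bounds hold uniformly over $k\ge2$, with no limit on the number of messages.
\begin{enumerate}
\item[(a)] If $M:=n/s^2\ge4$, then
\[
s\log M-s\log\log M\ \le\ \CC_k(n,s)\ \le\ s\log M+s\log\lceil s/k\rceil+O(s).
\]
\item[(b)] If $s=n^{o(1)}$, then $\CC_k(n,s,t)=(1+o(1))(s-t+1)\log n$ for all $1\le t\le s$. In particular, $\CC_k(n,s)=(1+o(1))\log\binom ns$.
\item[(c)] Without a sparsity constraint, $\CC_k(n,n)=\Theta(n/k+\sqrt n)$.
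\end{enumerate}
\end{corollary}

Part (a) extends the two-party theorem of \cite{YZ23} to any number of parties. It also shows that the complexity is $(1+o(1))\,s\log(n/s^2)$ when $k\ge s$ and $s=o(\sqrt n)$. So with many parties, the threshold $s\approx\sqrt n$ belongs to the problem itself. Part (c) improves the deterministic bound $\Omega(n/k)$ when $k\gg\sqrt n$.

The second main result shows that there is no such threshold for a fixed number of parties.

\begin{theorem}\label{thm:all}
For all $k\ge2$ and $1\le t\le s\le n$,
\[
\CC_k(n,s,t)\ \ge\ \left\lceil\frac{s-t+1}k\right\rceil\log\frac{n-s+1}{ks}-\log k.
\]
Moreover, with constants that depend only on $k$,
\begin{enumerate}
\item[(a)] $\CC_k(n,s,t)=\Theta\big((s-t+1)\log(n/s)+\log n\big)$ whenever $n\ge4ks$;
\item[(b)] $\CC_k(n,s)=\Theta(s\log(2n/s))$ for all $1\le s\le n$.
\end{enumerate}
\end{theorem}

The question of Yang and Zhang about larger sets corresponds to the special case $k=2$, $t=1$.

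These results leave two gaps. We do not determine the two-party leading constant when $s$ is a fixed power of $n$. For growing $k$ and $\sqrt n\le s\ll n/k$, we do not determine the order of magnitude. Section~\ref{sec:open} discusses both.

\subsection{Our techniques}

As in \cite{YZ23}, each proof has a density function and a projection that hands some elements to one party. That party may use these elements freely, and all other parties must avoid them. The three proofs differ in the density function.

For Theorem~\ref{thm:rect}, the density counts \textsf{no} instances. The argument is a small extension of \cite[Section 3]{YZ23}, whose two-party case is close to an argument of Kaibel and Weltge \cite{KW15}. We add one more projection, which keeps an element available to everybody. Sums of the same form appear in the Sauer--Shelah lemma for larger alphabets \cite{KM78}.

For Theorem~\ref{thm:msg}, all parties draw their inputs from one family that is closed under taking subsets. A message destroys this property for the speaker, and we restore it by handing the speaker a new set of elements. Pajor's form \cite{Paj85} of the Sauer--Shelah lemma \cite{Sau72,She72} shows that, summed over all choices of this set, a weighted size of the family does not decrease. No constant factor is lost in a step, which is why the leading constant is exact.

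For Theorem~\ref{thm:all}, we fix a set $Z$ and ask, for each party, what degree a polynomial needs in order to decide whether that party's input avoids $Z$. If these degrees are all close to $|Z|$, repeated projections lead to a large shattered subset of $Z$. In a leaf of a correct protocol, therefore, some party has low degree. A slice rank argument shows that this forces many leaves.

\paragraph{Connections to lifting theorems.}
The bounds of \cite{LM19,YZ23} follow the Raz--McKenzie simulation \cite{RM99}. They maintain a thick set along one path of the protocol, and thickness requires $s\lesssim\sqrt n$. Shattering takes the place of the full-range property in those proofs. The proof of Theorem~\ref{thm:all} maintains nothing along the way and looks only at the partition into leaves.

\paragraph{Connections to the polynomial method.}
Turning a missing trace into a linear relation is the standard step in algebraic proofs of the Sauer--Shelah lemma \cite{FP83,Smo97}. Bounding slice rank by finding a low-degree factor in every term comes from the cap set problem \cite{CLP17,EG17,Tao16}, and was applied to sunflowers in \cite{NS17}. Here the low degree is not a property of the tensor itself. It appears only after the tensor is restricted to a leaf.

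\section{Preliminary}

Logarithms are in base $2$, and $0^0=1$. We identify a set $x$ with its indicator vector $(x(e))_e$, and write $\binom U{\le s}$ for the family of subsets of $U$ of size at most $s$. A \emph{down-set} is a family closed under taking subsets. We use the estimates $(N/a)^a\le\binom Na\le\sum_{i\le a}\binom Ni\le(eN/a)^a$ for integers $1\le a\le N$.

A protocol is a binary tree. Each internal node belongs to one party, who chooses a child as a function of its own input, and each leaf carries an output. The cost is the depth. A \emph{message} is a maximal run of consecutive nodes of one party on a root-to-leaf path. The inputs that reach a leaf $\ell$ form a rectangle $R_\ell$, possibly empty. Since both \textsf{yes} and \textsf{no} instances exist, we always have $\CC_k(n,s,t)\ge1$.

\begin{definition}[Faces and shattering]\label{def:face}
A \emph{face} of a finite set $U$ is an ordered partition $f=(A_1,\dots,A_k,Z)$ of $U$ into possibly empty parts. We call $Z$ its \emph{free set}. The face is \emph{full} in a rectangle $R=X_1\times\dots\times X_k\subseteq(2^U)^k$ if for every $j\in[k]$ and every $S\subseteq Z$ there is an $x\in X_j$ with $x\setminus A_j=S$. We say that $R$ \emph{shatters} $Z$, and write $Z\in\Sh(R)$, if $Z$ is the free set of a face that is full in $R$.
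\end{definition}

\begin{fact}\label{fact:leaf}
If $R$ shatters $Z$, then every $S\subseteq Z$ is the kernel of a tuple in $R$. Hence a leaf of a correct protocol for kernel size $t$ shatters only sets of size at most $t-1$.
\end{fact}
\begin{proof}
Choose $x_j\in X_j$ with $x_j\setminus A_j=S$. The $A_j$ are pairwise disjoint, so the kernel is $S$. If $|Z|\ge t$, this gives both a \textsf{no} instance and a \textsf{yes} instance.
\end{proof}

For $q\ge1$, let $W_d(q):=\sum_{i=0}^d\binom ni q^{-i}$.

\begin{fact}\label{fact:ratio}
For $0\le d\le s\le n$, we have $W_s(q)\ge\left(\frac{n-s+1}{qs}\right)^{s-d}W_d(q)$.
\end{fact}
\begin{proof}
Let $b_i=\binom niq^{-i}$. For $i<s$, we have $b_{i+1}/b_i=\frac{n-i}{q(i+1)}\ge\frac{n-s+1}{qs}$. Compare $b_{i+s-d}$ with $b_i$ and sum over $i\le d$.
\end{proof}

Let $V_1,\dots,V_k$ be finite-dimensional real vector spaces. A \emph{slice} in $V_1\otimes\dots\otimes V_k$ is the product of a vector in one $V_j$ with an arbitrary tensor on the other factors. The \emph{slice rank} $\sr(\calT)$ is the least number of slices that sum to $\calT$. It is subadditive by definition. We rely on three known results.

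\begin{lemma}[Pajor \cite{Paj85}]\label{lem:pajor}
For every finite set $T$ and every $X\subseteq2^T$, there are at least $|X|$ sets $Z\subseteq T$ with $\{x\cap Z:x\in X\}=2^Z$.
\end{lemma}

\begin{lemma}[Tao \cite{Tao16}; see also \cite{Nas20}]\label{lem:tao}
Let $k\ge2$, and for each $j\in[k]$ let $(v^j_f)_{f\in F}$ be linearly independent vectors in $V_j$. Then $\sum_{f\in F}v_f^1\otimes\dots\otimes v_f^k$ has slice rank $|F|$.
\end{lemma}

Lemma~\ref{lem:tao} is usually stated for standard basis vectors. The form above follows because linear maps on the factors do not increase slice rank.

\begin{lemma}[Alon, Frankl and Lov\'asz \cite{AFL86}]\label{lem:afl}
If the $t$-subsets of $[n]$ are colored with $L$ colors and $n\ge kt+(L-1)(k-1)$, then some $k$ pairwise disjoint $t$-sets have the same color.
\end{lemma}

Lemma~\ref{lem:afl} is needed only for the additive $\log n$ term in Theorem~\ref{thm:all}(a).

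\section{Large rectangles for multi-party unique-disjointness}

In this section we prove Theorem~\ref{thm:rect}. Let $D_0^U$ be the set of pairwise disjoint $k$-tuples of subsets of $U$. The density of a rectangle $R\subseteq(2^U)^k$ is measured by $|R\cap D_0^U|$.

\begin{definition}[Projection]
Let $R=X_1\times\dots\times X_k\subseteq(2^U)^k$, let $e\in U$, and put $U'=U\setminus\{e\}$. Define
\[
X_j^0:=\{x\subseteq U':x\in X_j\},\qquad X_j^1:=\{x\subseteq U':x\cup\{e\}\in X_j\}.
\]
We form $k+1$ rectangles over $U'$.
\begin{itemize}
\item For $j\in[k]$, the rectangle $\Pi_{e,j}(R)$ has $j$-th side $X_j^0\cup X_j^1$, and $i$-th side $X_i^0$ for $i\ne j$.
\item The rectangle $\Pi_{e,*}(R)$ has $i$-th side $X_i^0\cap X_i^1$ for every $i$.
\end{itemize}
\end{definition}

The first $k$ of these are the projections of \cite{YZ23}.

\begin{lemma}[Projection lemma]\label{lem:proj1}
$|R\cap D_0^U|\le\sum_{c\in[k]\cup\{*\}}|\Pi_{e,c}(R)\cap D_0^{U'}|$.
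\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
We show by induction on $|U|$ that $R$ has at least $|R\cap D_0^U|$ full faces. If $U=\emptyset$, then either $R$ is empty, or it consists of one tuple and the only face is full. Otherwise pick $e\in U$. A full face of $\Pi_{e,j}(R)$ becomes a full face of $R$ when $e$ is added to $A_j$. A full face of $\Pi_{e,*}(R)$ becomes one when $e$ is added to $Z$. All these faces are distinct, so Lemma~\ref{lem:proj1} completes the induction. Exactly $k^{n-|Z|}$ faces of $[n]$ have free set $Z$, which gives the inequality.

Now suppose that $|R\cap D_0|\ge2^{-n/k}(k+1)^n$ and that every shattered set has size at most $\tau=n/(50k)$. Divide the inequality by $k^n$ and use $(1+1/k)^k\ge9/4$ to get
\[
(9/8)^{n/k}\le\sum_{i\le\tau}\binom nik^{-i}\le50^\tau\Big(1+\frac1{50k}\Big)^n\le(50e)^{n/(50k)}.
\]
This is impossible, since $(50e)^{1/50}<1.11<9/8$.
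\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj1}]
Fix $y\in D_0^{U'}$. It has $k+1$ extensions in $D_0^U$, according to whether $e$ goes to nobody or to one of the parties. We show that the number of extensions in $R$ is at most the number of projections that contain $y$.

Suppose first that $y_i\in X_i^0$ for all $i$. Then $y$ lies in all $k$ rectangles $\Pi_{e,j}(R)$. If all $k+1$ extensions are in $R$, then $y$ also lies in $\Pi_{e,*}(R)$.

Otherwise, the extension that gives $e$ to nobody is not in $R$. If the extension that gives $e$ to party $j$ is in $R$, then $y\in\Pi_{e,j}(R)$.
\end{proof}

By Fact~\ref{fact:leaf} and Theorem~\ref{thm:rect}, a leaf of a protocol for unique-disjointness contains at most $k^n$ tuples of $D_0$. We will use the resulting bound, which is already in \cite{YZ23}:
\begin{equation}\label{eq:dense}
\CC_k(n,n)\ge n\log(1+1/k)\ge n/k.
\end{equation}

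\section{Lower bounds from the number of messages}

We now prove Theorem~\ref{thm:msg} and Corollary~\ref{cor:sharp}. The matching protocols are in Appendix~\ref{sec:protocols}.

\subsection{Key definitions and lemmas}

\begin{definition}[Density function]
For a family $\calG\subseteq2^U$ and an integer $r\ge0$, let
\[
E^U_r(\calG):=\sum_{Z\in\calG}r^{|U\setminus Z|}.
\]
\end{definition}

The parameter $r$ will be the number of messages still to be sent.

\begin{definition}[Projection]
For $X\subseteq2^U$ and $A\subseteq U$, let
\[
\Pi_A(X):=\{Z\subseteq U\setminus A:\text{ for every }S\subseteq Z\text{ there is an }x\in X\text{ with }x\setminus A=S\}.
\]
\end{definition}

The family $\Pi_A(X)$ is a down-set, possibly empty. If $X$ is contained in a down-set $\calF$, then so is $\Pi_A(X)$.

\begin{lemma}[Projection lemma]\label{lem:proj2}
For every $X\subseteq2^U$ and $r\ge1$,
\[
\sum_{A\subseteq U}E^{U\setminus A}_{r-1}(\Pi_A(X))\ge E^U_r(X).
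\]
\end{lemma}

Applying this once per message gives a version of Pajor's lemma for protocols. It does not assume that the protocol solves any particular problem.

\begin{lemma}[Shattering lemma for protocols]\label{lem:protocol}
Let $\calF\subseteq2^U$ be a down-set. Every protocol on $\calF^k$ with at most $r$ messages satisfies
\[
\sum_{\text{leaves }\ell}E^U_r(\Sh(R_\ell))\ge E^U_r(\calF).
\]
\end{lemma}

Both proofs use the following case of the binomial theorem. For $Z\subseteq U$ and $r\ge1$,
\begin{equation}\label{eq:binom}
\sum_{A\subseteq U\setminus Z}(r-1)^{|U\setminus(Z\cup A)|}=r^{|U\setminus Z|}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:protocol}]
We use induction on $r$, for all $U$ and $\calF$ at once. Suppose the protocol is a single leaf, as it must be when $r=0$. Every face whose free set is in $\calF$ is full in $\calF^k$, so the inequality holds.

Otherwise, let party $j$ own the root. The nodes $v$ reached at the end of the first message partition the inputs of party $j$ as $\calF=\bigsqcup_vX^v$. The subtree below each $v$ has at most $r-1$ messages.

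Fix $v$ and $A\subseteq U$, and let $\calG=\Pi_A(X^v)\subseteq\calF$. For each $z\in\calG$, choose $\phi(z)\in X^v$ with $\phi(z)\setminus A=z$. The subtree below $v$ now defines a protocol on $\calG^k$, over the universe $U\setminus A$. Party $j$ replaces its input $z$ by $\phi(z)$, and the other parties use their inputs unchanged. Let $R^A_\ell$ be the rectangle of a leaf $\ell$ in this protocol.

We claim that $\Sh(R_\ell^A)\subseteq\{Z\in\Sh(R_\ell):Z\cap A=\emptyset\}$. Take a face $(A_1,\dots,A_k,Z)$ of $U\setminus A$ that is full in $R^A_\ell$, and add $A$ to $A_j$. The result is a face of $U$ that is full in $R_\ell$. Indeed, the parties $i\ne j$ keep their witnesses, and a witness $z$ of party $j$ is replaced by $\phi(z)$, which satisfies $\phi(z)\setminus(A_j\cup A)=z\setminus A_j$.

By Lemma~\ref{lem:proj2}, the induction hypothesis with the claim, and \eqref{eq:binom},
\begin{align*}
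E^U_r(X^v)&\le\sum_{A\subseteq U}E^{U\setminus A}_{r-1}(\Pi_A(X^v))\\
&\le\sum_{A\subseteq U}\ \sum_{\ell\text{ below }v}\ \sum_{\substack{Z\in\Sh(R_\ell)\\Z\cap A=\emptyset}}(r-1)^{|U\setminus(Z\cup A)|}
=\sum_{\ell\text{ below }v}E^U_r(\Sh(R_\ell)).
\end{align*}
Summing over $v$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:msg}]
Consider a correct protocol for kernel size $t$ with $L$ leaves and at most $r\ge1$ messages. Apply Lemma~\ref{lem:protocol} to $\calF=\binom{[n]}{\le s}$. The right-hand side is $r^nW_s(r)$. By Fact~\ref{fact:leaf}, each leaf contributes at most $r^nW_{t-1}(r)$ to the left-hand side. Hence
\begin{equation}\label{eq:leaves}
L\ge W_s(r)/W_{t-1}(r).
\end{equation}
For $t=1$ this reads $L\ge W_s(r)\ge\binom nsr^{-s}\ge(n/(rs))^s$, and the cost is at least $\log L$. The upper bound is Lemma~\ref{lem:sparseprot}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
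In each part let $c\ge1$ be the complexity in question. An optimal protocol has at most $c$ messages, so \eqref{eq:leaves} holds with $r=c$.

(a) We have $c\ge s\log\frac n{sc}$. If $c\ge s\log M$, the lower bound already holds. Otherwise $\frac n{sc}\ge\frac M{\log M}$, and it holds again. The upper bound is Lemma~\ref{lem:sparseprot} with $r=\min\{k,s\}$.

(b) Let $\delta=s-t+1$. Lemma~\ref{lem:gapprot} gives $c\le\delta\log n+O(\delta)$, so $c=n^{o(1)}$. By \eqref{eq:leaves} and Fact~\ref{fact:ratio},
\[
c\ge\delta\log\frac{n-s+1}{sc}=(1-o(1))\,\delta\log n.
\]

(c) With $s=n$ and $t=1$, inequality \eqref{eq:leaves} gives $2^c\ge(1+1/c)^n\ge2^{n/c}$, so $c\ge\sqrt n$. Also $c\ge n/k$ by \eqref{eq:dense}. For the upper bound, let $g$ be the largest power of two with $g\le\min\{k,\sqrt n\}$, and let $a$ be the smallest power of two with $a\ge n/g$. Then $a\ge g$, and Lemma~\ref{lem:denseprot} gives cost $O(a)=O(n/k+\sqrt n)$.
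\end{proof}

\subsection{Proof of the projection lemma}

\begin{proof}[Proof of Lemma~\ref{lem:proj2}]
The left-hand side is the sum of $(r-1)^{|U\setminus(A\cup Z)|}$ over all pairs $(A,Z)$ with $Z\in\Pi_A(X)$. We group these pairs by $T=A\cup Z$. For $S\subseteq Z$, the condition $x\setminus A=S$ says that $x\subseteq T$ and $x\cap Z=S$. Thus $Z\in\Pi_{T\setminus Z}(X)$ exactly when $\{x\cap Z:x\in X\cap2^T\}=2^Z$. By Lemma~\ref{lem:pajor}, each $T$ accounts for at least $|X\cap2^T|$ pairs. So the left-hand side is at least
\[
\sum_{T\subseteq U}(r-1)^{|U\setminus T|}\,|X\cap2^T|=\sum_{x\in X}\ \sum_{T:\,x\subseteq T\subseteq U}(r-1)^{|U\setminus T|}=\sum_{x\in X}r^{|U\setminus x|},
\]
where the last step is \eqref{eq:binom}.
\end{proof}

\section{Lower bounds for all set sizes}

When $s\gg\sqrt n$, a protocol can afford so many messages that Theorem~\ref{thm:msg} gives only about $\sqrt n$ bits. In this section we prove Theorem~\ref{thm:all}, which depends on the number of parties instead of the number of messages.

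\subsection{Key definitions and lemmas}

For $Y\subseteq[n]$, let
\[
u_Y(x):=\prod_{e\in Y}(1-x(e))
\]
be the indicator that $x$ avoids $Y$. We give the zero polynomial degree $-\infty$.

\begin{definition}[Density function]
Fix a rectangle $R=X_1\times\dots\times X_k$, and let $f=(A_1,\dots,A_k,Z)$ be a face of $[n]$. Let $\deg_j(f)$ be the least degree of a real polynomial that agrees with $u_Z$ on
\[
X_j[f]:=\{x\in X_j:x\subseteq A_j\cup Z\}.
\]
The density of $f$ in $R$ is
\[
E_R(f):=\sum_{j=1}^k\deg_j(f)-(k-1)|Z|.
\]
\end{definition}

Each $\deg_j(f)$ is at most $|Z|$, so $E_R(f)\le|Z|$.

\begin{definition}[Projection]
For $S\subseteq Z$ and $j\in[k]$, the face $\Pi_{S,j}(f)$ is obtained from $f$ by moving $S$ from $Z$ to $A_j$.
\end{definition}

\begin{lemma}[Projection lemma]\label{lem:proj3}
If $E_R(f)>-\infty$ and $f$ is not full in $R$, then there are $j\in[k]$ and a nonempty $S\subseteq Z$ with $E_R(\Pi_{S,j}(f))\ge E_R(f)$.
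\end{lemma}

\begin{corollary}\label{cor:degree}
Suppose that $R$ shatters only sets of size at most $t-1$, and let $d=s-\lceil(s-t+1)/k\rceil$. Then every face $f$ with $|Z|\le s$ has a party $j$ with $\deg_j(f)\le d$.
\end{corollary}
\begin{proof}
If $E_R(f)=-\infty$, then some $\deg_j(f)$ is $-\infty$. Otherwise apply Lemma~\ref{lem:proj3} repeatedly. The free set shrinks each time, so we reach a full face $f^*$, with some free set $Z^*$, and
\[
E_R(f)\le E_R(f^*)\le|Z^*|\le t-1.
\]
Thus $\sum_j\deg_j(f)\le(k-1)s+t-1=ks-(s-t+1)$. The degrees are integers, so the smallest is at most $d$.
\end{proof}

The next lemma converts this degree bound into a bound on the number of rectangles.

\begin{lemma}[Shattering lemma for partitions]\label{lem:partition}
Suppose that $\binom{[n]}{\le s}^k$ is partitioned into $L$ rectangles, each of which shatters only sets of size at most $t-1$. Then, with $d=s-\lceil(s-t+1)/k\rceil$,
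\[
L\ge\frac{W_s(k)}{k\cdot W_d(k)}.
\]
\end{lemma}

\begin{proof}
Let $F_m$ be the set of faces of $[n]$ whose free set has size at most $m$, so that $|F_m|=k^nW_m(k)$. Note that $0\le d<s$. We construct a tensor of slice rank $|F_s|$ whose restriction to each rectangle has slice rank at most $k|F_d|$.

\medskip\noindent\emph{The tensor.}
For a face $f=(A_1,\dots,A_k,Z)$, let $\sigma_j(f):=(A_i)_{i\ne j}$ list the shares of the parties other than $j$. A tuple $\sigma=(A_i)_{i\neq j}$ of pairwise disjoint sets determines $T_\sigma:=[n]\setminus\bigcup_{i\ne j}A_i$. The faces with $\sigma_j(f)=\sigma$ correspond bijectively to the choices of a free set $Z\subseteq T_\sigma$, and they all have $A_j\cup Z=T_\sigma$.

Let $V_j$ be the space of real functions on pairs $(\sigma,x)$, where $\sigma$ is such a tuple and $x\in\binom{T_\sigma}{\le s}$. For a face $f\in F_s$ with free set $Z$, define $v^j_f\in V_j$ by
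\[
v^j_f(\sigma,x):=\begin{cases}u_Z(x)&\text{if }\sigma=\sigma_j(f),\\0&\text{otherwise,}\end{cases}
\]
and put
\[
\calT:=\sum_{f\in F_s}v^1_f\otimes\dots\otimes v^k_f.
\]

For each $j$, the vectors $v_f^j$ are linearly independent. Different values of $\sigma_j(f)$ give disjoint supports, so it is enough to fix $\sigma$. The polynomials $u_Z$ with $Z\in\binom{T_\sigma}{\le s}$ span the same space as the equally many monomials $\prod_{e\in Z}x(e)$ with $Z\in\binom{T_\sigma}{\le s}$. These monomials are independent as functions on $\binom{T_\sigma}{\le s}$, because their evaluation matrix is unitriangular when sets are ordered by size. Lemma~\ref{lem:tao} now gives $\sr(\calT)=|F_s|$.

\medskip\noindent\emph{Restricting to a rectangle.}
Let $R=X_1\times\dots\times X_k$ be one of the parts, and let $\one_{X_j}(\sigma,x)$ be the indicator of $x\in X_j$. Put
\[
\calT_R:=\sum_{f\in F_s}(v^1_f\one_{X_1})\otimes\dots\otimes(v^k_f\one_{X_k}).
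\]
Since the rectangles form a partition, $\calT=\sum_R\calT_R$.

Let $H_j\subseteq V_j$ be the span of $\{v_h^j\one_{X_j}:h\in F_d\}$, so that $\dim H_j\le|F_d|$. We claim that $\deg_j(f)\le d$ implies $v^j_f\one_{X_j}\in H_j$. Let $\sigma=\sigma_j(f)$. On subsets of $T_\sigma$, every polynomial of degree at most $d$ is a linear combination of the $u_Y$ with $Y\in\binom{T_\sigma}{\le d}$. Hence $u_Z=\sum_Yc_Yu_Y$ on $X_j[f]$ for some coefficients $c_Y$. Let $h_Y\in F_d$ be the face with $\sigma_j(h_Y)=\sigma$ and free set $Y$. Then $v_f^j\one_{X_j}=\sum_Yc_Yv^j_{h_Y}\one_{X_j}$, as claimed.

By Corollary~\ref{cor:degree}, every term of $\calT_R$ has, for some $j$, its $j$-th factor in $H_j$. Choose one such $j$ for each term, expand that factor in a fixed basis of $H_j$, and collect the terms that share $j$ and a basis vector. Each collection is one slice, so
\[
\sr(\calT_R)\le\sum_j\dim H_j\le k|F_d|.
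\]
By subadditivity, $|F_s|\le L\cdot k|F_d|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $c=\CC_k(n,s,t)$ and $\delta=s-t+1$. By Fact~\ref{fact:leaf}, Lemma~\ref{lem:partition} applies to the leaves of an optimal protocol. Together with Fact~\ref{fact:ratio}, it gives the displayed bound of the theorem,
\[
c\ge\lceil\delta/k\rceil\log\frac{n-s+1}{ks}-\log k.
\]

(a) Let $n\ge4ks$. For every $y\ge4k$ we have $\log\frac y{2k}\ge\frac{\log y}{\log(4k)}$. Since $c\ge1$ and $n-s+1\ge n/2$,
\[
(1+\log k)\,c\ \ge\ c+\log k\ \ge\ \frac\delta k\log\frac n{2ks}\ \ge\ \frac{\delta\log(n/s)}{k\log(4k)}.
\]
Next, color each $t$-set $x$ by the leaf reached by the \textsf{yes} instance $(x,\dots,x)$. If $k$ pairwise disjoint sets had the same color, that leaf would also contain a \textsf{no} instance. So Lemma~\ref{lem:afl} gives $2^c>\frac{n-kt}{k-1}\ge\frac n{2k}$, and hence $c\ge\frac{\log n}{\log(4k)}$. These two estimates prove the lower bound. The upper bound is Lemma~\ref{lem:gapprot}.

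(b) Party 1 can send its set and party 2 can announce the answer, at cost at most $s\log(en/s)+2$. For $n\ge4ks$, the lower bound follows from (a). For $n<4ks$ we have $\log(2n/s)\le\log(8k)$, and restricting the universe to $[s]$ gives $\CC_k(n,s)\ge\CC_k(s,s)\ge s/k$ by \eqref{eq:dense}.
\end{proof}

\subsection{Proof of the projection lemma}

\begin{proof}[Proof of Lemma~\ref{lem:proj3}]
Since $f$ is not full, there are a party $j$ and a set $B\subseteq Z$ such that no $x\in X_j[f]$ has $x\cap Z=B$. The indicator of the event $x\cap Z=B$ therefore vanishes on $X_j[f]$. Writing $x(e)=1-(1-x(e))$ for $e\in B$, we obtain
\[
0=u_{Z\setminus B}(x)\prod_{e\in B}x(e)=\sum_{S\subseteq B}(-1)^{|B\setminus S|}\,u_{Z\setminus S}(x)\qquad\text{for all }x\in X_j[f].
\]
If $B$ were empty, $u_Z$ would vanish on $X_j[f]$, contrary to $E_R(f)>-\infty$. So $B\neq\emptyset$, and on $X_j[f]$ the function $u_Z$ is a linear combination of the functions $u_{Z\setminus S}$ with $\emptyset\ne S\subseteq B$.

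Moving $S$ from $Z$ to $A_j$ does not change $X_j[f]$. If each of the faces $\Pi_{S,j}(f)$ had a smaller value of $\deg_j$ than $f$, the linear combination would represent $u_Z$ on $X_j[f]$ with degree less than $\deg_j(f)$. Hence there is a nonempty $S\subseteq B$ such that $f'=\Pi_{S,j}(f)$ satisfies
\[
\deg_j(f')\ge\deg_j(f).
\]

Now let $i\ne j$, and let $p$ be a polynomial of degree $\deg_i(f')$ that agrees with $u_{Z\setminus S}$ on $X_i[f']$. Then $p\cdot u_S$ agrees with $u_Z$ on $X_i[f]$. Indeed, if $x\in X_i[f]$ meets $S$, both functions vanish. If $x$ avoids $S$, then $x\in X_i[f']$ and both equal $u_{Z\setminus S}(x)$. Therefore
\[
\deg_i(f')\ge\deg_i(f)-|S|.
\]
Altogether, the sum of the degrees drops by at most $(k-1)|S|$, while $(k-1)|Z|$ drops by exactly $(k-1)|S|$. Thus $E_R(f')\ge E_R(f)$.
\end{proof}

\subsection{Discussions and open problems}\label{sec:open}

A rectangle that shatters a $t$-set contains kernels of every size from $0$ to $t$. So inequality \eqref{eq:leaves} and the displayed bound of Theorem~\ref{thm:all} also hold for distinguishing kernel size $t$ from any smaller kernel size.

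The first open problem is the two-party leading constant. For $s=o(n)$, Theorem~\ref{thm:all} and the trivial protocol place $\CC_2(n,s)/\log\binom ns$ between $1/2-o(1)$ and $1+o(1)$. We showed that the ratio tends to $1$ when $s=n^{o(1)}$. By Theorem~\ref{thm:msg}, a protocol that saves a constant fraction must use $(n/s)^{\Omega(1)}$ messages. Does the ratio tend to $1$ for every $s=o(n)$?

The second is the dependence on $k$. For $\sqrt n\le s\le n/(4k)$, our upper bound is $O(s\log\frac n{ks})$, and the lower bound of Theorem~\ref{thm:all} is smaller by a factor of about $k$. This factor cannot be removed from Corollary~\ref{cor:degree}. To see why, partition $[n]$ into $B_1,\dots,B_k$ and let $X_j=\binom{[n]\setminus B_j}{\le s}$. This rectangle shatters only the empty set, yet a face whose free set has $s/k$ elements in each $B_j$ has all degrees equal to $s-s/k$. Closing the gap will need a different argument.

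\appendix
\section{Protocols for the upper bounds}\label{sec:protocols}

The first protocols shrink the universe in the manner of H{\aa}stad and Wigderson \cite{HW07}. The use of that technique for multi-party unique-disjointness is noted in \cite{LZ23}. We give deterministic versions and count their messages. All constants in this appendix are absolute.

\begin{lemma}\label{lem:narrow}
Let $1\le a\le b\le N$ be integers. Suppose all parties know a set $U$ with $|U|\le N$, and one party holds $x\subseteq U$ with $|x|\le a$. Using $a\log(N/b)+O(a)$ bits, this party can name a set $U'$ with $x\subseteq U'\subseteq U$ and $|U'|\le b$.
\end{lemma}
\begin{proof}
Since $\lfloor b/a\rfloor\ge b/(2a)$, we can cut $U$ into $q=\lceil2aN/b\rceil$ possibly empty blocks of size at most $\lfloor b/a\rfloor$. The party names the blocks that meet $x$, and $U'$ is their union. As $a\le q\le3aN/b$, there are at most $\sum_{i\le a}\binom qi\le(3eN/b)^a$ possible messages.
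\end{proof}

If $U'$ contains the whole set of some party, then intersecting all inputs with $U'$ does not change the kernel.

\begin{lemma}\label{lem:denseprot}
Let $g\le a$ be powers of two with $g\le k$. On a universe of size at most $ga$, unique-disjointness for $k$ parties has a protocol with $O(a)$ bits and at most $2g$ messages.
\end{lemma}
\begin{proof}
If $g\le4$, party 1 sends its indicator vector and party 2 announces the answer.

Let $g\ge8$. Outside the kernel the sets are disjoint, so one of the parties $1,\dots,g$ has at most $a+1\le2a$ elements. These parties say in turn whether they have at most $2a$ elements. If none does, the promise is violated and the protocol stops. The first party that does continues its message by naming a superset $U'$ of its set with $|U'|\le ga/4$. Since $2a\le ga/4$, Lemma~\ref{lem:narrow} does this with $O(a)$ bits. All parties intersect their sets with $U'$ and continue with parameters $(g/2,a/2)$.

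This step uses $g+O(a)=O(a)$ bits and at most $g$ messages. By induction, the whole protocol uses $O(a)$ bits and at most $g+2(g/2)=2g$ messages.
\end{proof}

\begin{lemma}\label{lem:sparseprot}
Let $1\le r\le\min\{k,s\}$ and $n\ge rs$. Then $k$-party $s$-sparse unique-disjointness has a protocol with $s\log\frac n{rs}+O(s)$ bits and at most $\max\{r,2\}$ messages.
\end{lemma}
\begin{proof}
If $r\le2$, party 1 sends its set and party 2 announces the answer. Otherwise, let $g$ be the largest power of two with $g\le r/3$, and let $a$ be the smallest power of two with $a\ge s$. Party 1 names a superset of $x_1$ of size at most $gs$. Since $g>r/6$, this costs $s\log\frac n{rs}+O(s)$ bits by Lemma~\ref{lem:narrow}. The parties then run the protocol of Lemma~\ref{lem:denseprot} on this set, at cost $O(s)$. There are at most $2g+1\le r$ messages.
\end{proof}

\begin{lemma}\label{lem:gapprot}
With $\delta=s-t+1$, we have $\CC_k(n,s,t)\le\delta\log(n/s)+\log s+O(\delta)$.
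\end{lemma}
\begin{proof}
Let $p=\max\{1,\lfloor t/\delta\rfloor\}$. Then $s/3\le\max\{\delta,t/2\}\le p\delta\le s$. Cut $[n]$ into $p$ blocks of size at most $\lceil n/p\rceil\le2n/p$.

If $|x_1|<t$, party 1 announces \textsf{no}. Otherwise some block contains at least $|x_1|-t+1$ elements of $x_1$. This is clear for $p=1$, and for $p>1$ some block contains at least $t/p\ge\delta$ of them. Party 1 names such a block and a subset $G$ of $x_1$ inside it with $|G|=|x_1|-t+1\le\delta$. Since $|x_1\setminus G|=t-1$, a kernel of size $t$ must meet $G$. Party 2 therefore answers \textsf{yes} exactly when $x_2\cap G\ne\emptyset$. The cost is at most
\[
\log p+\delta\log\frac{2en}{p\delta}+O(1)\le\log s+\delta\log\frac{6en}s+O(1).\qedhere
\]
\end{proof}

\end{document}
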